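# A Maratos Effect for Newton-Type Methods Near Corank-One Solutions of Multiplicity at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near a singular solution that is 2-regular in a null direction, a linesearch for the residual is known to accept the full Newton-type step eventually, from a cone of starting points. We show that without this property the linesearch can destroy linear convergence, and even convergence to a solution. We consider a corank-one solution of finite multiplicity $m\ge4$ of a smooth equation whose second derivative does not vanish along the null direction. From a cone around that direction, no stepsizes in $[0,1]$ satisfying the Armijo test make the Levenberg–Marquardt method (regularized by the squared residual) or the LP-Newton method converge faster than $k^{-1/(m-3)}$. For backtracking with parameters satisfying $\theta(1-\sigma)>1/m$, this is the exact rate of the Levenberg–Marquardt method from almost every direction, and the stepsizes are of order $1/k$. Under a further nondegeneracy condition, the Newton method with a local linesearch, started in a horn-shaped region, either has the same rate or converges to a point that is not a solution. One sign decides between these outcomes. For $m=4$ and one more generic condition, each outcome occurs for half of all starting directions, although the undamped method converges linearly from almost every direction. Both occur for a smooth reformulation of complementarity problems in two variables.

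**Keywords** Nonlinear equation · Singular solution · 2-Regularity · Newton method · Levenberg–Marquardt method · LP-Newton method · Linesearch · Maratos effect

**Mathematics Subject Classification** 65H10 · 65K15 · 90C33

## 1 Introduction

Much of the local theory of Newton-type methods at a singular solution $\bar u$ of the equation
$$\Phi(u)=0,\qquad \Phi:\mathbb R^p\to\mathbb R^p, \tag{1}$$
assumes that $\Phi$ is 2-regular at $\bar u$ in some direction from $\ker\Phi'(\bar u)$. This yields linear convergence from a starlike domain for the Newton method [8, 16], and for the Levenberg–Marquardt (LM) and LP-Newton methods [11].

In practice, the direction $v$ of such a method is multiplied by the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ passing the Armijo test
$$\|\Phi(u+\alpha v)\|\le(1-\sigma\alpha)\|\Phi(u)\|, \tag{2}$$
where $\sigma,\theta\in(0,1)$. Under the same assumption and for $\sigma<3/4$, the full Newton step is eventually accepted [7]. Fischer, Izmailov and Jelitte [6] extended this to the LM and LP-Newton methods, and to mappings with strongly semismooth derivatives.

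The experiments in [6, Sect. 5] include problems violating the 2-regularity assumption, and yet the full step was eventually accepted in every run. This raises a question. *Is the assumption only needed for the proof, or can the linesearch ruin a method that converges well without it?*

We show that it can. We consider corank-one solutions of finite multiplicity $m\ge4$ at which the second derivative does not vanish along the null direction. The LM parameter is $\|\Phi(u)\|^2$, as in the experiments of [6], and trial points are confined to a fixed neighborhood of $\bar u$. The results are as follows.

* From a cone around the null direction, the error of the LM and LP-Newton methods is at least of order $k^{-1/(m-3)}$ for any stepsizes in $[0,1]$ satisfying (2). It is at least of order $k^{-3/(m-3)}$ if the residual is merely nonincreasing (Theorem 3.1).
* If $\theta(1-\sigma)>1/m$, then from almost every direction the LM method has error of exact order $k^{-1/(m-3)}$ and stepsizes of exact order $1/k$ (Theorem 4.2).
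* For the same parameters and starting points in a horn-shaped region, the Newton method is governed by a number $\lambda$ computed from derivatives at $\bar u$. It has the same rate if $\lambda>0$, and converges to a point that is not a solution if $\lambda<0$ (Theorem 4.1). For $m=4$, $\lambda\ne0$, and under one more generic condition, each case occurs for half of all directions, while the undamped method converges linearly (Theorem 4.3).

Rejection of good steps by a merit function is known in constrained optimization as the Maratos effect [15]. Convergence of linesearch Newton iterates to a nonstationary point with a singular Jacobian goes back to Powell [17]; see also [2, 14]. Here that failure is shown to occur arbitrarily close to an isolated solution that attracts the undamped method. The idea that descent methods need many straight steps in a curved valley appears in [12], for a particular objective function. The undamped Newton method at irregular singularities was studied in [9], and our statement about it is included only for comparison.

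Upper bounds on the error of LM methods under Hölderian error bounds are given in [1]. Corank-one solutions can also be computed superlinearly by methods of a different kind; see [13] and its references. We are not aware of earlier lower bounds or exact rates for the linesearch methods at the solutions considered here.

Section 2 introduces the setting and two basic estimates. Section 3 proves the lower bounds, and Sect. 4 determines the behavior of backtracking. Section 5 applies the results to complementarity problems.

Norms are Euclidean unless stated otherwise. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$. An index $k$ on a quantity refers to the iterate $u^k$, and a superscript $+$ refers to the next iterate. Constants in asymptotic statements about a sequence may depend on that sequence.

## 2 Preliminaries and Problem Setting

Let $\Phi$ be infinitely differentiable near a solution $\bar u$ of (1). Suppose that $\ker\Phi'(\bar u)$ is spanned by a unit vector $e$, and let $n$ be a unit normal to $Y:=\operatorname{im}\Phi'(\bar u)$. For $u$ near $\bar u$, put
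$$r:=\|\Phi(u)\|,\qquad t:=\langle e,u-\bar u\rangle,$$
and let $y$ be the orthogonal projection of $\Phi(u)$ onto $Y$. By the inverse function theorem, $(y,t)$ are local coordinates, and
$$\Phi(u)=y+g(y,t)\,n \tag{3}$$
for a smooth function $g$ with $g(0,0)=0$ and $g'(0,0)=0$.

The solution has *multiplicity* $m$ if $g(0,t)=ct^m+O(|t|^{m+1})$ with $c\ne0$. We choose the sign of $n$ so that $c>0$. Unless stated otherwise, we make the following assumption.

**Standing assumption:** $4\le m<\infty$ and $a:=\frac12\Phi''(\bar u)[e,e]\ne0$.

Define
$$\hat a:=a/\|a\|,\qquad h:=g_{yt}(0,0)\in Y,\qquad \lambda:=\langle h,\hat a\rangle .$$

In corank one, 2-regularity in a direction $\xi$ means that $\langle n,\Phi''(\bar u)[e,\xi]\rangle\ne0$. Differentiating (3) twice gives
$$\langle n,\Phi''(\bar u)[e,\xi]\rangle=\langle h,\Phi'(\bar u)\xi\rangle+g_{tt}(0,0)\langle e,\xi\rangle .$$
The assumption of [6, 7] is therefore equivalent to $m=2$. In our setting $a\in Y$, and $\lambda\neq0$ implies 2-regularity in some directions outside the null space. Replacing $e$ by $-e$ changes the sign of $\lambda$ if $m$ is even, and preserves it if $m$ is odd.

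Put $\Delta:=g_t(y,t)$ and $G:=g(y,t)-\langle g_y(y,t),y\rangle$. Taylor's formula yields
$$\|u-\bar u\|\asymp\|y\|+|t|,\qquad r\asymp\|y\|+|t|^m, \tag{4}$$
$$\Delta=mct^{m-1}+\langle h,y\rangle+O(|t|^m+\|u-\bar u\|\|y\|), \tag{5}$$
$$G=ct^m-\tfrac12g_{yy}(0,0)[y,y]+O(|t|^{m+1}+\|u-\bar u\|\|y\|^2). \tag{6}$$
In particular, $\bar u$ is an isolated solution, and $\|u-\bar u\|=O(r^{1/m})$.

For $v\in\mathbb R^p$, let $\tilde y$ be the projection of $\Phi(u)+\Phi'(u)v$ onto $Y$. Then $\|v\|\asymp\|\tilde y-y\|+|\langle e,v\rangle|$, and
$$\Phi(u)+\Phi'(u)v=\tilde y+\big(G+\Delta\langle e,v\rangle+\langle g_y,\tilde y\rangle\big)n. \tag{7}$$
Thus $\Phi'(u)$ is nonsingular exactly when $\Delta\neq0$. In that case the *Newton direction* $v=-\Phi'(u)^{-1}\Phi(u)$ satisfies
$$\langle e,v\rangle=-G/\Delta,\qquad \|v\|=O(r+|G/\Delta|). \tag{8}$$
We also use the direction $v^\circ$ determined by $\tilde y=0$ and $\langle e,v^\circ\rangle=0$. It satisfies $\|v^\circ\|=O(r)$ and $\Phi(u)+\Phi'(u)v^\circ=Gn$.

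The curve $y=0$ is a valley of the residual, and $a\ne0$ means that this valley is curved. The first lemma shows how the curvature limits the steps.

**Lemma 2.1** *For every sufficiently small ball $U$ centered at $\bar u$, and all $u,\,u+s\in U$,*
$$\tfrac12\|a\|\|s\|^2\le\langle\hat a,\Phi(u+s)-\Phi(u)\rangle+2\|\Phi'(u)s\|. \tag{9}$$
*Let $\{u^k\}\subset U$ have steps $s^k=u^{k+1}-u^k=\alpha_kv^k$, where $\alpha_k\in[0,1]$ and $\|\Phi(u^k)+\Phi'(u^k)v^k\|\le r_k$. If $r_{k+1}\le r_k$, then*
$$\|s^k\|^2\le 12\,r_k/\|a\|. \tag{10}$$
*If all steps satisfy (2), then*
$$\sum_{j\ge k}\|s^j\|^2\le(4+8/\sigma)\,r_k/\|a\|. \tag{11}$$

*Proof* Let $\rho$ be the radius of $U$, and write $s=\langle e,s\rangle e+s^\perp$. With constants $C$ independent of $\rho$,
$$\|s^\perp\|\le C\|\Phi'(\bar u)s\|\le C\|\Phi'(u)s\|+C\rho\|s\|,$$
$$\langle\hat a,\Phi(u+s)-\Phi(u)\rangle\ge-\|\Phi'(u)s\|+\|a\|\|s\|^2-C\|s\|\|s^\perp\|-C\rho\|s\|^2 .$$
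Since $\|s\|\le2\rho$, these inequalities give (9) for small $\rho$.

Next, $\|\Phi'(u^k)s^k\|\le2\alpha_kr_k$, which gives (10). To obtain (11), sum (9) over the steps. The first term on the right telescopes, and (2) gives $\alpha_jr_j\le(r_j-r_{j+1})/\sigma$. □

We fix such a ball $U$, small enough for (3)–(8) to hold in it.

The *LM direction* minimizes $\|\Phi(u)+\Phi'(u)v\|^2+r^2\|v\|^2$. An *LP-Newton direction* [4] minimizes $\max\{\|\Phi(u)+\Phi'(u)v\|/\|\Phi(u)\|,\ \|v\|\}$, usually in the infinity-norm. Both minimize, up to a constant factor, the quantity
$$\Gamma(u,v):=\|\Phi(u)+\Phi'(u)v\|/r+\|v\| .$$

**Algorithm 2.1** Fix one of the three types of direction, parameters $\sigma,\theta\in(0,1)$, and $u^0\in U$. For $k=0,1,\dots$, as long as $\Phi(u^k)\ne0$:

1. Compute the direction $v^k$ at $u^k$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that $u^k+\alpha v^k\in U$ and (2) holds.
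3. Put $u^{k+1}=u^k+\alpha_kv^k$.

This is a local version of [6, Algorithm 4.1]. For starting points close to $\bar u$, the restriction to $U$ has no effect if $\|\Phi\|$ is bounded away from zero outside $U$, or if the directions stay small.

**Lemma 2.2** *For the LM and LP-Newton directions at points $u\ne\bar u$ near $\bar u$,*
$$\Gamma(u,v)=O(r+|t|^m/r),\qquad \Gamma(u,v)=O(\|u-\bar u\|). \tag{12}$$
*For the LM direction,*
$$\langle e,v\rangle=-\frac{\Delta G}{\Delta^2+r^2}+O(\|u-\bar u\|^2). \tag{13}$$
*With either direction and $u^0$ close to $\bar u$, Algorithm 2.1 is well defined, and it either stops at $\bar u$ or converges to it.*

*Proof* Comparison with $v^\circ$ gives the first estimate in (12), by (6). Fix a small $b>0$. If $r\ge b|t|^{m-1}$, the second estimate follows from the first. Otherwise $|\Delta|\ge\frac12mc|t|^{m-1}$ by (5). The Newton direction is then $O(|t|)$ by (6) and (8), and we compare with it instead.

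For (13), let $d:=\partial u/\partial t$ in the coordinates $(y,t)$. Then $d=e+O(\|u-\bar u\|)$ and $\Phi'(u)d=\Delta n$. Optimality of $v$ gives
$$\Delta\langle n,\Phi(u)+\Phi'(u)v\rangle+r^2\langle d,v\rangle=0 .$$
Insert (7), and use $\|\tilde y\|\le r\Gamma$, $\|v\|\le\Gamma$ and $g_y=O(\|u-\bar u\|)$. This gives
$$\Delta G+(\Delta^2+r^2)\langle e,v\rangle=O\big((|\Delta|r+r^2)\|u-\bar u\|\Gamma\big),$$
and (13) follows from (12).

Finally, $\|\Phi(u+\alpha v)\|\le(1-\alpha)r+\alpha r\Gamma+C\alpha^2\Gamma^2$, and $\Gamma=O(r^{1/m})$. Hence, for small $r_0$, all trial points lie in $U$, and $\alpha_k$ is at least a fixed positive multiple of $r_k$. By (2), $r_k\to0$. □

## 3 Lower Bounds for Monotone Stepsize Rules

Given $L\ge1$, call a direction $v$ at $u$ *$L$-admissible* if $\|\Phi(u)+\Phi'(u)v\|\le r$ and
$$\Gamma(u,v)\le L(r+|t|^m/r)\quad\text{whenever}\quad r\ge L|t|^{m-1}. \tag{14}$$
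By Lemma 2.2, the LM and LP-Newton directions near $\bar u$ are $L$-admissible for some $L$. The same holds for the Newton direction, wherever it exists, if $p=2$ and $h\neq0$. Indeed, $Y$ is then a line, so for large $L$ the inequality $r\ge L|t|^{m-1}$ implies $|\Delta|\ge\|h\|r/4$, and (8) applies.

For $t>0$, put $w:=r/t^{m-1}$. Define
$$K(\varepsilon,\delta):=\{u\mid 0<t\le\varepsilon,\ \|u-\bar u-te\|\le\delta t\}.$$

**Theorem 3.1** *Under the standing assumption, for every $L\ge1$ there are $\varepsilon,\delta>0$ with the following property. Let $u^0\in K(\varepsilon,\delta)$ and $u^{k+1}=u^k+\alpha_kv^k\in U$, where $\alpha_k\in[0,1]$ and $v^k$ is $L$-admissible at $u^k$.*

*(a) If $\{r_k\}$ is nonincreasing, then $t_k>0$ for all $k$, and*
$$\liminf_{k\to\infty}k^{3/(m-3)}\|u^k-\bar u\|>0 .$$

*(b) If all steps satisfy (2), then $\{w_k\}$ is bounded, and*
$$\liminf_{k\to\infty}k^{1/(m-3)}\|u^k-\bar u\|>0,\qquad \sum_{j<k}\alpha_j=O(\log k).$$

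*Proof* By (4) and monotonicity of the residual, a small $\varepsilon$ keeps all iterates as close to $\bar u$ as needed. Put $\tau:=t-4Lr$. On $K(\varepsilon,\delta)$ we have $r=O((\varepsilon+\delta)t)$, so we may assume that $\tau_0>0$. Consider a step $s=\alpha v$ from a point with $\tau>0$.

*Case 1: $t^m\le r^2$.* Then $r\ge Lt^{m-1}$, so $\Gamma\le2Lr$, and
$$r^+\le(1-\alpha)r+O(\alpha r^2)\le(1-\alpha/2)r .$$
Hence $\|s\|\le2L\alpha r\le4L(r-r^+)$, and $\tau^+\ge\tau$.

*Case 2: $t^m>r^2$.* Then $t\le2\tau$ and $\tau^+\ge\tau-\|s\|$. By (14),
$$\|s\|\le2L\alpha t^m/r\quad\text{if } r\ge Lt^{m-1}. \tag{15}$$
Multiplying this bound by (10) gives $\|s\|=O(t^{m/3})$. If $r<Lt^{m-1}$, the same estimate follows from (10) alone.

In both cases,
$$\tau^+\ge\tau-C\tau^{m/3}\ge\tau/2 . \tag{16}$$
Thus $\tau_k>0$ for all $k$, and $\tau_k^{-(m-3)/3}$ increases by at most a constant at each step. Since $\|u^k-\bar u\|\ge t_k\ge\tau_k$, this proves (a).

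For (b), put $\tilde w:=r/\tau^{m-1}\ge w$ and $W_*:=2^{m+1}Lm/\sigma$. In Case 1, $\tilde w^+\le\tilde w$. In Case 2 with $\tilde w\ge W_*$, estimate (15) applies and gives $\|s\|\le\sigma\alpha\tau/m$. Then $(\tau^+)^{m-1}\ge(1-\sigma\alpha)\tau^{m-1}$, and (2) gives $\tilde w^+\le\tilde w$ again. If $\tilde w<W_*$, then $\tilde w^+\le2^{m-1}W_*$ by (16). Therefore $\{\tilde w_k\}$ is bounded.

Now take any $l$ with $t_l<t_0/2$, and let $k<l$ be the last index with $t_k\ge2t_l$. By (16), $\tau_k\le2t_{k+1}<4t_l$, so $r_k=O(t_l^{m-1})$. The Cauchy–Schwarz inequality and (11) give
$$t_l^2\le(t_k-t_l)^2\le l\sum_{j=k}^{l-1}\|s^j\|^2=O(l\,t_l^{m-1}).$$
This proves the lower bound in (b). The estimate of $\sum\alpha_j$ follows from this bound, from $t_k^m=O(r_k)$, and from $r_k\le r_0\exp(-\sigma\sum_{j<k}\alpha_j)$. □

*Remark 3.1* If the residual is measured in another norm, only the constants in these proofs change. The globalized LP-Newton method of [5] adds to the right-hand side of (2) a term of order $\sigma\alpha r\Gamma$. By (12), its test implies (2) near $\bar u$, with $\sigma/2$ in place of $\sigma$. Part (b) therefore covers that test as well.

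The next two examples show that sublinear convergence can fail for $m=3$, and, for the Newton method, when $h=0$. In both, $p=2$, $\bar u=0$, $t=u_2$ and $y=u_1+u_2^2$, so that $a=(1,0)$.

*Example 3.1* Let $\Phi(u)=(y,\ t^3+ty)$, so that $m=3$ and $\lambda=1$. From a point with $t>0$ and $y=bt^2$, $b\in[1/6,1/4]$, the full Newton step gives
$$t^+=\frac{2+b}{3+b}\,t,\qquad b^+=\frac1{(2+b)^2}\in[1/6,1/4].$$
Both components of $\Phi$ are multiplied by factors in $(0,0.6)$. For $\sigma\le0.4$, all steps are therefore full, and convergence is linear.

*Example 3.2* Let $\Phi(u)=(y,\ t^4)$, so that $m=4$ and $h=0$. Take $\sigma=0.01$ and $\theta=1/2$. A Newton step with stepsize $\alpha$ gives
$$t^+=(1-\alpha/4)t,\qquad y^+=(1-\alpha)y+\alpha^2t^2/16 .$$
Fix $\alpha=2^{-j}$ with $j\ge0$. The parabola $y=\alpha t^2/(8+\alpha)$ is invariant under this step, and the step satisfies (2). Every stepsize in $[2\alpha,1]$ multiplies $y$ by at least $1+\alpha^2/4$, and is rejected when $t$ is small. The Newton method thus converges linearly along the parabola, with $\alpha_k=2^{-j}$ for all $k$.

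## 4 Asymptotic Rejection of the Full Step

We now study Algorithm 2.1 with the Newton or LM directions. Put $\mu=0$ for the former and $\mu=1$ for the latter. The main results require
$$\nu:=\theta(1-\sigma)-1/m>0. \tag{17}$$
For $\theta=1/2$, this holds for every $\sigma<1/2$.

Define the horn
$$H(W,\varepsilon):=\{u\in U\mid 0<t\le\varepsilon,\ w\le W\}.$$
By (4), its interior contains the points of the valley $y=0$ with small $t>0$, and $\|u-\bar u\|\asymp t$ on it. For a point of the horn and its direction $v$, put
$$x:=\frac{\Phi(u)}r,\quad \chi:=\langle\hat a,x\rangle,\quad D:=\frac{\Delta}{t^{m-1}},\quad \varphi:=-\frac{\langle e,v\rangle}t,\quad B:=\frac{\|a\|\varphi^2t^2}r .$$
For fixed $W$, formulas (5), (6), (8) and (13) give
$$D=mc+w\langle h,x\rangle+O(t),\qquad 
\varphi=\begin{cases}(c+O(t))/D&\text{(Newton)},\\ cD/(D^2+w^2)+O(t)&\text{(LM)}.\end{cases} \tag{18}$$
For the LM direction, $\varphi$ is bounded, by (12).

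In the next two lemmas, $W$ is fixed and $\varepsilon$ is sufficiently small. Steps are taken from points of $H(W,\varepsilon)$, with $\Delta>0$ in the Newton case. A step is called *damped* if $\alpha<1$.

**Lemma 4.1** *The linesearch terminates, and*
$$t^+=(1-\alpha\varphi)t,\qquad \alpha\varphi=O(\sqrt t). \tag{19}$$
*A full step satisfies $\Phi(u^+)=Br\hat a+O(tr)$. A damped step satisfies*
$$\Phi(u^+)=(1-\alpha)\Phi(u)+\alpha\beta r(\hat a+O(t)),\qquad \beta:=\alpha B\ge\theta(1-\sigma)-O(t). \tag{20}$$

*Proof* For both directions, $\Phi(u)+\Phi'(u)v=O(tr)$. Hence $\Phi'(\bar u)v=O(r+t\|v\|)$, and so $v=-\varphi t(e+O(t))+O(r)$. For any trial stepsize $\alpha\in(0,1]$ with $\alpha|\varphi|\le1$, the trial point lies in $U$, and Taylor's formula gives
$$\Phi(u+\alpha v)=(1-\alpha)\Phi(u)+\alpha^2Br(\hat a+O(t))+O(\alpha tr). \tag{21}$$

If $\alpha B\le1$, then $\alpha^2\varphi^2\le r/(\|a\|t^2)=O(t)$ because $m\ge4$, so (21) applies. It shows that (2) holds whenever $\alpha B\le1-\sigma-Ct$. This proves termination. It also proves the bound on $\beta$, since before a damped step the stepsize $\alpha/\theta$ was rejected.

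For the accepted stepsize, (10) gives $\alpha^2\varphi^2t^2=O(r)=O(t^3)$. This proves (19), and shows that $\alpha^2B=O(1)$. Both expansions now follow from (21). For a damped step, the last term of (21) is absorbed by the preceding one, because $\beta$ is bounded away from zero. □

Given $\eta\in(0,1/4)$, call a point *aligned* if $\chi\ge1-\eta$. The next lemma shows that damped steps turn the residual vector towards $a$.

**Lemma 4.2** *For every $\eta\in(0,1/4)$, there is $T>0$ such that the following hold for small $\varepsilon$.*

*(i) A damped step with $\chi<-1/2$ and $\chi^+<-1/2$ satisfies $r^+\le(1-\theta^2(1-\sigma)/16)\,r$.*

*(ii) If $\chi_k\ge-1/2$, the steps $k,\dots,l-1$ are damped, and $\sum_{j=k}^{l-1}\alpha_j\ge T$, then $u^l$ is aligned.*

*(iii) A damped step from an aligned point leads to an aligned point.*

*Proof* (i) Put $\alpha':=\alpha/\theta$ and $q:=(\alpha')^2B$. The stepsize $\alpha'$ was rejected, and (21) applies to it by (19). Hence
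$$\|(1-\alpha')x+q(\hat a+O(t))\|>1-\alpha' .$$
Squaring and using $\chi<-1/2$ gives $q\ge(1-\alpha')/2$. By (20), also $q\ge\alpha'(1-\sigma)/2$. Thus $\alpha\beta=\theta^2q\ge\theta^2(1-\sigma)/4$. The inner product of (20) with $x^+$ now gives $r^+\le(1-\alpha\beta/4)r$.

(ii) Put $P_j:=\prod_{i=k}^{j-1}(1-\alpha_i)$. By (20), $\Phi(u^j)=P_j(\Phi(u^k)+b^j)$, where
$$b^k=0,\qquad b^{j+1}-b^j=\frac{\alpha_j\beta_jr_j}{P_{j+1}}(\hat a+O(\varepsilon)).$$
Every nonzero $b^j$ makes an angle $O(\varepsilon)$ with $\hat a$, and hence an angle of at most $5\pi/6$ with $\Phi(u^k)$. Therefore
$$r_j/P_{j+1}\ge r_j/P_j=\|\Phi(u^k)+b^j\|\ge r_k/2 .$$
It follows that $\langle\hat a,b^l\rangle\ge\theta(1-\sigma)Tr_k/4$. The angle between $\Phi(u^l)$ and $\hat a$ is thus $O(\varepsilon)+O(1/T)$.

(iii) The vectors $z$ with $\langle\hat a,z\rangle\ge(1-\eta)\|z\|$ form a convex cone, which contains both terms in (20). □

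**Theorem 4.1** *Let the standing assumption and (17) hold. Consider Algorithm 2.1 with the LM directions, or with the Newton directions and $\lambda\ne0$. There are $\omega,\varepsilon>0$ such that, for every $u^0\in H(\omega,\varepsilon)$, the algorithm generates an infinite sequence with $\alpha_k<1$ for all $k$, and the following hold.*

*(a) For the LM method, and for the Newton method with $\lambda>0$,*
$$\|u^k-\bar u\|\asymp k^{-1/(m-3)},\qquad \|\Phi(u^k)\|\asymp k^{-(m-1)/(m-3)},\qquad \alpha_k\asymp 1/k . \tag{22}$$

*(b) For the Newton method with $\lambda<0$, the sequence converges to a point $u^*$ at which $\Phi'(u^*)$ is singular and $\Phi'(u^*)^\top\Phi(u^*)\ne0$. Thus $u^*$ is neither a solution nor a stationary point of the residual.*

*Proof* We first choose constants $W_1<W_2$ and $\eta\le\nu/4$. The number $\varepsilon$ is reduced as needed.

In case (a), define for $w\ge0$
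$$\bar\varphi(w):=\frac{c(mc+\lambda w)}{(mc+\lambda w)^2+\mu w^2}.$$
We have $\bar\varphi(0)=1/m$ and $\lambda^2+\mu>0$. After clearing the denominator, the inequality $\bar\varphi(w)>\sigma/(2m)$ is quadratic in $w$, and it holds exactly on a bounded interval $[0,W_1)$. Choose $W_2>W_1$ such that $\bar\varphi>0$ on $[0,W_2]$.

By (18), at aligned points with bounded $w$, the difference $\varphi-\bar\varphi(w)$ tends to zero uniformly as $\eta,\varepsilon\to0$. We can therefore arrange that, at all aligned points of $H(W_2,\varepsilon)$:

* $\varphi$ lies between two positive constants;
* $\varphi\le\sigma/m$ if $w\ge W_1$;
* $\Delta>0$ in the Newton case.

In case (b), put $W_1:=4mc/|\lambda|$ and $W_2:=2W_1$. Choose $\eta$ so that $\langle h,x\rangle\le\lambda/2$ at aligned points.

In both cases, (18) provides $w_*\in(0,W_1]$ such that $\Delta>0$ and $|\varphi-1/m|\le\nu/(4m)$ on all of $H(w_*,\varepsilon)$.

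We shall use two observations. First, wherever $\varphi$ is bounded below by a positive constant, (19) shows that $\alpha=O(\sqrt t)$ and $0<t^+<t$. In particular, the step is damped. Second, if the iterates stay in $H(W_2,\varepsilon)$ with $\varphi_k$ between two positive constants, then $\sum\alpha_k=\infty$. Otherwise $t_k$ and $r_k$ would be bounded away from zero, and then so would $\alpha_k=\beta_k/B_k$.

*Step 1: the iterates reach an aligned point of $H(w_*,\varepsilon)$.* On this set all steps are damped, and $w^+\le w\exp(2\alpha)$. Take $T$ from Lemma 4.2, and put $\omega:=w_*\exp(-2T-4)$.

As long as Lemma 4.2(i) applies, (19) shows that both $w$ and $r/t^m$ decrease geometrically. By (4), this cannot continue forever. Hence there is a first index $k$ with $\chi_k\ge-1/2$, and $w_k\le\omega\exp(2)$.

The subsequent iterates stay in $H(w_*,\varepsilon)$ while the sum of the stepsizes from index $k$ on is at most $T+1$. By the second observation, this sum reaches $T$. Lemma 4.2(ii) then gives the required point.

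*Step 2: estimates at aligned points.* Consider a step from an aligned point of $H(W_2,\varepsilon)$, with $\varphi$ bounded below by a positive constant. The inner product of (20) with $x$ gives
$$1-\sigma\alpha\ \ge\ r^+/r\ \ge\ 1-\alpha+\alpha\beta(1-\eta-O(t)).$$
Consequently $\beta\le2$ and $w^+\ge w/2$. Using also (19), the lower bound on $\beta$, and $\alpha=O(\sqrt t)$, we obtain
$$\log(w^+/w)\ge\alpha\big((m-1)(\varphi-1/m)+\nu/2\big). \tag{23}$$
In the opposite direction, any step with $\varphi\le\sigma/m$ satisfies, by (2) and Bernoulli's inequality,
$$w^+\le\frac{1-\sigma\alpha}{1-(m-1)\sigma\alpha/m}\,w\le(1-\sigma\alpha/m)\,w. \tag{24}$$

*Step 3: proof of (a).* Start from any aligned point of $H(W_1,\varepsilon)$. If $w\le W_1$, then $w^+\le W_2$ by (19). If $W_1\le w\le W_2$, then $w^+\le w$ by (24). By Lemma 4.2(iii), all further iterates are therefore aligned points of $H(W_2,\varepsilon)$. All steps are damped, and $\sum\alpha_k=\infty$.

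When $w\le w_*$, estimate (23) gives $w^+\ge w\exp(\nu\alpha/4)$. Hence $w_k$ eventually exceeds $w_*$, and afterwards never falls below $w_*/2$. Thus $w_k\asymp\varphi_k\asymp\beta_k\asymp1$, and
$$\alpha_k=\frac{\beta_kw_k}{\|a\|\varphi_k^2}\,t_k^{m-3}\asymp t_k^{m-3}.$$
By (19), $t_{k+1}^{3-m}-t_k^{3-m}\asymp1$, and (22) follows.

*Step 4: proof of (b).* We show by induction that, from the point found in Step 1 on, the iterates are aligned points of $H(W_1,\varepsilon)$ with $\Delta>0$. At such a point, (18) gives
$$0<D\le mc-|\lambda|w/2+O(t), \tag{25}$$
and hence $\varphi\ge1/m-O(t)$. The step is therefore damped, and $u^+$ is an aligned point of $H(W_2,\varepsilon)$.

Since $\beta\le2$, we have $\|y^+-y\|\le4\alpha r$ and
$$\alpha\varphi=\frac{\beta r}{\|a\|\varphi t^2}=O(t^{m-3}D).$$
On the segment joining $(y,t)$ to $(y^+,t^+)$, we have $g_{tt}=O(t^{m-2})$, and $g_{ty}$ is bounded. Hence
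$$|\Delta^+-\Delta|=O(\alpha r+\alpha\varphi t^{m-1})=O(\alpha\varphi t^{m-1})=O(t^{m-3})\,\Delta .$$
Thus $\Delta^+>0$. Now (25) at $u^+$ gives $w^+\le W_1$, which completes the induction.

The right-hand side of (23) is here at least a fixed positive multiple of $\alpha\varphi$. Since $\{w_k\}$ is bounded, $\sum\alpha_k\varphi_k<\infty$. As $\|v^k\|=O(\varphi_kt_k)$, the iterates converge to some $u^*$. By (19), $t>0$ at $u^*$, so $\Phi(u^*)\neq0$.

Furthermore, $\alpha_k\to0$, while $\alpha_kB_k$ is bounded away from zero. Hence $\varphi_k\to\infty$, and so $\Delta=0$ at $u^*$. Finally, $u^*$ is aligned and $\hat a\in Y$, so $\|y\|\ge3r/4$ there. Since $g_y$ is small,
$$\langle\Phi(u^*),\Phi'(u^*)v^\circ\rangle=gG-r^2=-\|y\|^2-g\langle g_y,y\rangle<0 .\qquad\square$$

The horn is thin, so we next show that much larger sets of starting points lead to the same behavior. For $\xi\in\mathbb R^p$, put $\zeta:=\Phi'(\bar u)\xi$. Whenever the denominator below is nonzero, define
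$$\ell(\xi):=\langle e,\xi\rangle+\frac{\langle h,\zeta\rangle\,g_{yy}(0,0)[\zeta,\zeta]}{2(\langle h,\zeta\rangle^2+\mu\|\zeta\|^2)} .$$
This function is odd, and $\ell(\xi+be)=\ell(\xi)+b$ for all $b\in\mathbb R$. If $\mu=1$ or $h\ne0$, it is therefore defined and nonzero for almost every $\xi$.

**Lemma 4.3** *Let $\ell(\xi)$ be defined, and let $u^0=\bar u+\rho\xi$. For all sufficiently small $\rho>0$, the first step is full, and*
$$u^1=\bar u+\rho\,\ell(\xi)e+O(\rho^2).$$

*Proof* At $u^0$, formulas (5) and (6) give
$$r=\rho\|\zeta\|+O(\rho^2),\quad \Delta=\rho\langle h,\zeta\rangle+O(\rho^2),\quad G=-\tfrac12\rho^2g_{yy}(0,0)[\zeta,\zeta]+O(\rho^3).$$
By (8), or by (12) and (13), we have $v^0=O(\rho)$ and $\langle e,u^0+v^0-\bar u\rangle=\rho\ell(\xi)+O(\rho^2)$. Also $\Phi(u^0)+\Phi'(u^0)v^0=O(\rho^2)$, so $\Phi'(\bar u)(u^0+v^0-\bar u)=O(\rho^2)$. This gives the stated expansion for $u^0+v^0$. Its residual is $O(\rho^2)$, so the full step is accepted. □

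**Theorem 4.2** *Let the standing assumption and (17) hold, and consider Algorithm 2.1 with the LM directions. There are $\varepsilon,\delta>0$ such that (22) holds for every $u^0\in K(\varepsilon,\delta)$. Moreover, for almost every $\xi$, it holds for $u^0=\bar u+\rho\xi$ with all sufficiently small $\rho>0$. In particular, these runs accept only finitely many full steps.*

*Proof* The second assertion follows from Lemma 4.3 and the first assertion, applied to $e$ and to $-e$.

Let $u^0\in K(\varepsilon,\delta)$. By Lemma 2.2 and Theorem 3.1, $u^k\to\bar u$, $t_k>0$, and $w_k\le W$ for some $W$. If $w_k\le\omega$ infinitely often, Theorem 4.1 applies to a tail of the sequence. Suppose, then, that $\omega<w_k\le W$ for all large $k$. Since $t_k\to0$ and $\varphi_k$ is bounded, (19) implies that $\sum\alpha_k=\infty$.

We claim that $\chi_k\to1$. For large $k$, we have $r_{k+1}\ge\omega r_k/(2W)$. By Lemma 4.1, a full step then gives $\chi_{k+1}=1-O(t_k)$. If there are infinitely many full steps, the claim follows from Lemma 4.2(iii). Otherwise all late steps are damped. Lemma 4.2(i), together with (4) and (19), then gives arbitrarily large $k$ with $\chi_k\ge-1/2$. Parts (ii) and (iii) of that lemma prove the claim.

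By (18), $\varphi_k-\bar\varphi(w_k)\to0$. If $w_k>W_1$ held for all large $k$, then (24) would force $w_k\to0$, a contradiction. Hence there are arbitrarily late aligned iterates with $w_k\le W_1$, and Step 3 of the proof of Theorem 4.1 applies. □

For the Newton method and $m=4$, two steps suffice to reach the horn under a generic condition on the first two derivatives. With $\mu=0$, define the rational function
$$Q(\xi):=\big\langle h,\ \Phi''(\bar u)[\ell(\xi)e-\xi,\ \ell(\xi)e-\xi]\big\rangle .$$

**Theorem 4.3** *Let the standing assumption hold with $m=4$, let $\lambda\neq0$, and suppose that $Q\not\equiv0$. Let $\ell(\xi)$ and $Q(\xi)$ be defined and nonzero, as is the case for almost every $\xi$. For $u^0=\bar u+\rho\xi$ with sufficiently small $\rho>0$, the following hold.*

*(a) The undamped Newton method converges to $\bar u$, and $\|u^{k+2}-\bar u\|/\|u^k-\bar u\|\to3/4$.*

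*(b) If $\theta(1-\sigma)>1/4$, Algorithm 2.1 with the Newton directions accepts the full step exactly for $k=0$ and $k=1$. If $\lambda\ell(\xi)>0$, then $\|u^k-\bar u\|\asymp\alpha_k\asymp1/k$. If $\lambda\ell(\xi)<0$, the iterates converge to a point that is neither a solution nor stationary for the residual. Each case covers half of the unit sphere, by measure.*

*(c) If $\sigma<7/16$, every step of the undamped method passes the nonmonotone test*
$$r_{k+1}\le(1-\sigma)\max\{r_j\mid \max\{0,k-2\}\le j\le k\}.$$

The test in (c) is of the type introduced in [10].

*Proof* Replacing $e$ by $-e$ changes the signs of both $\ell$ and $\lambda$. We may therefore assume that $\ell(\xi)>0$.

By Lemma 4.3 and Taylor's formula, $t_1\asymp\rho$, $r_1=O(\rho^2)$, and
$$\langle h,\Phi(u^1)\rangle=\tfrac12\rho^2Q(\xi)+O(\rho^3).$$
Hence $r_1\asymp|\Delta_1|\asymp\rho^2$ and $G_1=O(\rho^4)$. By (8), $v^1=O(\rho^2)$, so $\Phi(u^1+v^1)=O(\rho^4)$. The second step is thus full, with $t_2\asymp\rho$ and $w_2=O(\rho)$. Theorem 4.1 and the oddness of $\ell$ now give (b).

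For (a) and (c), take a horn on which $1/5\le\varphi\le1/3$; it exists by (18). A full step from a point of this horn gives
$$t^+=(1-\varphi)t,\qquad \Phi(u^+)=\varphi^2t^2a+O(t^3).$$
Since $\lambda\ne0$, we have $|\Delta^+|\asymp t^2$, while $G^+=O(t^4)$. The next Newton step is therefore $O(t^2)$, and it produces a residual $O(t^4)$. The iterate is then back in the horn, with $w=O(t)$ and hence $\varphi=1/4+O(t)$.

By induction, for all even $k\ge2$,
$$t_{k+1},\,t_{k+2}=\tfrac34t_k+O(t_k^2),\qquad r_k=O(t_k^4),\qquad r_{k+1}=\tfrac1{16}\|a\|t_k^2+O(t_k^3).$$
Since $u^k-\bar u=t_ke+O(t_k^2)$ for $k\ge1$, this proves (a).

For (c), note that $r_1$ and $r_3$ are $O(\rho)\,r_0$. For odd $k$ we have $r_{k+1}=O(r_k^2)$, and for odd $k\ge3$ we have $r_{k+2}/r_k=9/16+O(\rho)$. These estimates cover all steps. □

## 5 Application to a Smooth Reformulation of Complementarity Problems

The complementarity problem
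$$u\ge0,\qquad F(u)\ge0,\qquad \langle u,F(u)\rangle=0$$
is treated in [6, 16] as equation (1) with the mapping from [3],
$$\Phi_i(u)=2u_iF_i(u)-(\min\{0,u_i+F_i(u)\})^2 .$$
This mapping has several smooth pieces. A solution can therefore satisfy the assumption of [6] on one side and fall under Theorem 4.3 on the other.

*Example 5.1* For $\kappa\in\{1,-1\}$, let
$$F_1(u)=u_1-1+u_2^2,\qquad F_2(u)=u_2^3+\kappa F_1(u).$$
The only solution is $\bar u=(1,0)$. Indeed, $u_1>0$ forces $F_1=0$ and $u_2^4=0$, whereas $u_1=0$ forces $u_2\ge1$ and $F_2>0$.

The restriction of trial points to $U$ is immaterial here. We have $|\Phi_i|\ge(\min\{u_i,F_i\})^2$, so an unbounded sequence with $\Phi\to0$ would have a subsequence with $u_1\to0$ and $u_2\to+\infty$. But then $F_2\to+\infty$, a contradiction. Thus $\|\Phi\|$ is bounded away from zero outside $U$.

The null space of $\Phi'(\bar u)$ is spanned by $e=(0,1)$, and $\Phi$ is 2-regular in the direction $-e$. Take $\sigma=0.01$ and $\theta=1/2$, as in [6]. By [6, Theorem 4.1], the full Newton step is eventually accepted from a cone around $-e$.

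Where $u_2+F_2(u)>0$, the mapping $\Phi$ coincides near $\bar u$ with $\widetilde\Phi:=(2u_1F_1,\ 2u_2F_2)$. For $\widetilde\Phi$ we have
$$t=u_2,\qquad y=2u_1F_1,\qquad g=2t^4+\kappa ty/u_1 .$$
Therefore
$$m=4,\qquad a=(2,0),\qquad \lambda=\kappa,\qquad \ell(\xi)=\xi_2,\qquad Q(\xi)=4\kappa\xi_1^2 .$$

Let $u^0=\bar u+\rho\xi$ with small $\rho>0$, where
$$\xi_2>0,\qquad \xi_2+\kappa\xi_1>0,\qquad \xi_1\ne0 .$$
These directions make up $3/8$ of the unit circle. We check that Algorithm 2.1 with the Newton directions produces the same iterates for $\Phi$ and for $\widetilde\Phi$.

The inequality $u_2+F_2>0$ holds at $u^0$ and $u^1$. The later iterates for $\widetilde\Phi$ lie in a horn, where $u_2+F_2=t+O(t^3)$. Consider a trial point from such an iterate that passes (2) for either mapping. Its first residual component is the same for both mappings, and is at most $r$ in absolute value. By (9) with $\hat a=(1,0)$, the trial point is within $O(t^{3/2})$ of the iterate. It thus lies where $\Phi=\widetilde\Phi$, and the two linesearches agree.

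Theorem 4.3 now shows that exactly two full steps are accepted. For $\kappa=1$, the error is of exact order $1/k$. For $\kappa=-1$, the iterates converge to a point that does not solve the complementarity problem. In both cases, the undamped Newton iterates from the same starting point stay in the same smooth piece and converge to $\bar u$ with two-step ratio $3/4$.

## 6 Conclusions

The assumption of 2-regularity in a null direction cannot be dropped from the theorems on acceptance of the full step. At a corank-one solution of finite multiplicity at least four with a curved residual valley, monotonicity of the residual alone excludes linear convergence of the LM and LP-Newton methods from a cone of starting points, for stepsizes in $[0,1]$. For backtracking satisfying (17), we found the exact rate of the LM method and a sign criterion for failure of the Newton method.

For the Newton method with $m\ge5$, the exact description is proved only for starting points in a horn. The case $m=3$, the case $a=0$, and solutions of higher corank are not classified here.
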